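\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}
\title{Efficiency and Convergence of Sequential Pseudo-Likelihood Estimation from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Dearing and Blevins (2025): every iterate of their Efficient Pseudo-Likelihood ($k$-EPL) estimator is consistent and efficient, and in large samples the iterates converge to the maximum likelihood estimator (MLE). Comparing likelihood values at two points shows that one iteration multiplies the distance to the MLE by an arbitrarily small factor. All three conclusions follow, uniformly in the number of iterations. The proof takes no derivative of the pseudo-likelihood or of the iteration and invokes no outside convergence theorem. We also examine an identification condition that the original proof uses without verification. It cannot be dropped in general, but it holds in dynamic games under standard conditions.

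\medskip
\textbf{Keywords:} dynamic discrete games, pseudo-likelihood, sequential estimation.

\textbf{JEL Classification:} C13, C57, C63, C73.
\end{abstract}

\section{Introduction}

Many structural models, dynamic discrete games among them, tie a parameter $\theta$ to an endogenous vector $Y$ through an equilibrium condition. The maximum likelihood estimator then solves
\[
\max_{(\theta,Y)\in\Theta\times\mathcal Y}\ Q_N(\theta,Y)\qquad\text{s.t.}\quad G(\theta,Y)=0,
\]
where $Q_N$ is the average log-likelihood of $N$ observations. Solving the constraint at every trial value of $\theta$ is expensive, so sequential estimators substitute an approximate solution and update it between iterations.

Aguirregabiria and Mira (2002, 2007) developed this approach as nested pseudo-likelihood. In single-agent models their mapping has a zero Jacobian at its fixed point, which Kasahara and Shimotsu (2008) used to bound the distance from each iterate to the MLE. In games the property fails, and the iterates need not approach a consistent estimator (Pesendorfer and Schmidt-Dengler, 2010; Kasahara and Shimotsu, 2012). Dearing and Blevins (2025), henceforth DB, recovered it by taking a Newton-type step on the constraint. Their Theorem 1 states that the resulting $k$-EPL estimator is consistent, efficient, and locally convergent to the MLE.

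DB argue separately for the three conclusions. Consistency is proved by induction on $k$. Efficiency comes from expanding the pseudo-score at each stage of the induction, after differentiating the Newton mapping and evaluating two blocks of the pseudo-likelihood Hessian. Convergence is referred to the spectral radius criterion of Kasahara and Shimotsu (2012, Proposition 1). In recent work, Fukasawa (2026) extends the theory to a class of zero-Jacobian algorithms and to GMM, and identifies the small size of $\nabla_YQ_N$ at the estimator as the common source of fast convergence. That analysis also works with the Hessian of the surrogate objective and the Jacobian of the iteration.

Are these derivatives needed? The contribution of this paper is a proof without them. A Newton step misses the equilibrium by a second-order amount. The likelihood is nearly flat around the truth, so this error changes it by only a \emph{small multiple} of a second-order amount. Moving along the equilibrium set away from the MLE, in contrast, costs a \emph{fixed multiple} of the squared distance. Suppose the current iterate is at distance $e$ from the MLE, and the equilibrium at the next parameter value is at distance $d$. Then
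\[
c\,d^2\le\varepsilon e^2+\varepsilon(d+e)^2,
\]
with $c$ fixed and $\varepsilon$ as small as we please. Hence $d$ is a small fraction of $e$, and the whole theorem follows. The argument needs two derivatives of $G$ where DB assume three, and its conclusions are uniform in $k$.

The ingredients are classical. We use the consistency argument of Wald (1949), the error bound for a Newton step (Ortega and Rheinboldt, 1970), and quadratic growth as a way to locate a perturbed maximizer (Bonnans and Shapiro, 2000, Section 4.4). Studying an iterated estimator through its distance to the target estimator follows Robinson (1988) and Kasahara and Shimotsu (2008). What we add is the observation that likelihood values alone control this distance well enough for all of DB's theorem.

One point about hypotheses should be made at the outset. Besides the usual likelihood regularity conditions, DB's proof uses uniqueness of the maximizer of the population pseudo-likelihood. We list these conditions explicitly. We also show that uniqueness does not follow from DB's stated assumption in the abstract model, where the theorem is false without it, and we verify it for games.

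Section \ref{sec:game} recalls the game. Section \ref{sec:epl} states the results, and Section \ref{sec:end} concludes. The proofs are in the Appendix, where Sections \ref{app:newton}--\ref{app:main} contain the entire proof of the main theorem.

\section{The Dynamic Discrete Game}\label{sec:game}

Finitely many players $j$ observe a state $x$ in a finite set and simultaneously choose actions $a^j$ from a finite set. Player $j$ receives $\bar u^j(x,a;\theta)$ plus a private shock $\xi^j(a^j)$, and discounts at rate $\beta$. The shock vectors are independent across players and periods, with known densities and finite means. The next state has distribution $f(x'\mid x,a;\theta)$.

Given choice-specific values $v^j(x,a^j)$, let $\Lambda^j(x,a^j;v^j)$ be the probability that $a^j$ maximizes $v^j(x,\cdot)+\xi^j(\cdot)$, and let $S^j(x;v^j)$ be the expected maximum. DB's equilibrium constraint is $G(\theta,v)\equiv v-\Phi(\theta,v)=0$, where
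\begin{equation}\label{eq:phi}
\Phi^j(x,a^j;\theta,v)=\sum_{a^{-j}}\prod_{l\ne j}\Lambda^l(x,a^l;v^l)\Big[\bar u^j(x,a;\theta)+\beta\sum_{x'}f(x'\mid x,a;\theta)S^j(x';v^j)\Big].
\end{equation}
The main theorem concerns a general constraint $G(\theta,Y)=0$. We return to the game in Section \ref{sec:verify}.

\section{The $k$-EPL Estimator}\label{sec:epl}

For each $\gamma\in\Theta\times\mathcal Y$, whether or not it is an equilibrium, let $\Pr(\cdot\mid\gamma)$ be a probability mass function or density for an observation $w_i$.\footnote{A conditional likelihood takes this form after multiplication by the true distributions of the conditioning variables, which changes no maximizer.} Put $q_i(\gamma)=\ln\Pr(w_i\mid\gamma)$, $Q_N=N^{-1}\sum_iq_i$, and $Q^*=\mathrm E[Q_N]$. Let $\hat\gamma=(\hat\theta,\hat Y)$, without a subscript, denote the MLE. Norms are Euclidean. The first assumption is DB's Assumption 5, with one derivative fewer in part (d).

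\begin{assumption}\label{a:basic}
(a) The $w_i$ are i.i.d.\ with distribution $\Pr(\cdot\mid\gamma^*)$, where $\gamma^*=(\theta^*,Y^*)$ and $G(\gamma^*)=0$.
(b) $\Theta\times\mathcal Y$ is compact and convex, with $\gamma^*$ in its interior.
(c) $Q_N$ and $Q^*$ are $C^2$, and $\gamma^*$ is the only maximizer of $Q^*$ on $\{G=0\}$.
(d) $G$ is $C^2$ and $\nabla_YG(\gamma^*)$ is invertible.
\end{assumption}

By the implicit function theorem, the equilibria near $\gamma^*$ form a $C^2$ graph $\gamma_\theta=(\theta,Y(\theta))$. Write $L_N(\theta)=Q_N(\gamma_\theta)$ and $L^*(\theta)=Q^*(\gamma_\theta)$ for the likelihood along it. The information matrix $\Omega$ is the variance of the score $s_i=\nabla_\theta\, q_i(\gamma_\theta)|_{\theta=\theta^*}$.

For a current estimate $\gamma=(\vartheta,Y)$, define DB's Newton mapping and pseudo-likelihood by
\[
\Upsilon(\theta,\gamma)=Y-\nabla_YG(\gamma)^{-1}G(\theta,Y),\qquad \tilde Q_N(\theta,\gamma)=Q_N(\theta,\Upsilon(\theta,\gamma)),
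\]
and define $\tilde Q^*$ from $Q^*$ in the same way. Call $\theta\in\Theta$ \emph{admissible} for $\gamma$ if $\Upsilon(\theta,\gamma)\in\mathcal Y$, so that the pseudo-likelihood is defined. An \emph{update} of $\gamma$ is any point
\[
\gamma^+=(\theta^+,\Upsilon(\theta^+,\gamma)),\qquad \theta^+\in\operatorname*{arg\,max}_{\theta\text{ admissible}}\tilde Q_N(\theta,\gamma).
\]
The maximization is global, and ties may be broken in any measurable way.

\begin{algo}[$k$-EPL; Dearing and Blevins]
Start from an estimate $\hat\gamma_0$ such that $\hat\gamma_0\to\gamma^*$ almost surely and $\hat\gamma_0-\gamma^*=O_p(N^{-1/2})$. For $k\ge1$, let $\hat\gamma_k=(\hat\theta_k,\hat Y_k)$ be an update of $\hat\gamma_{k-1}$.
\end{algo}

In the course of their proof (their Appendix A.3), DB appeal to uniform laws of large numbers, the information equality, and uniqueness of the maximizer of $\tilde Q^*(\cdot,\gamma^*)$. We record these conditions in the following form.

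\begin{assumption}\label{a:reg}
(a) Almost surely, $Q_N\to Q^*$ uniformly, and the first and second derivatives converge uniformly on a fixed neighborhood of $\gamma^*$.
(b) $\mathrm E[s_i]=0$, and $\Omega=-\nabla^2L^*(\theta^*)$ is invertible.
(c) $\theta^*$ is the only admissible maximizer of $\tilde Q^*(\cdot,\gamma^*)$.
\end{assumption}

Apart from continuity, the main proof needs one fact about $\Upsilon$. It is the usual error bound for Newton's method, and it takes the place of DB's derivative identities.

\begin{lem}[Newton Error]\label{l:newton}
Under Assumption \ref{a:basic}, there is a constant $C>0$ such that, for all $(\theta,\gamma)$ near $(\theta^*,\gamma^*)$,
\[
\|\Upsilon(\theta,\gamma)-Y(\theta)\|\le C\|\gamma-\gamma_\theta\|^2 .
\]
\end{lem}

\subsection{Consistency, Efficiency, and Convergence}

The comparison described in the introduction gives the following inequality.

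\begin{lem}[One-Step Inequality]\label{l:step}
Under Assumptions \ref{a:basic} and \ref{a:reg}, $\hat\gamma\to\gamma^*$ almost surely. Moreover, for every $\rho\in(0,1)$ there is a nonrandom $r>0$ with the following property. Almost surely, for all large $N$, every $\gamma$ with $\|\gamma-\gamma^*\|\le r$ has an update, and each of its updates satisfies
\[
\|\gamma^+-\hat\gamma\|\le\rho\,\|\gamma-\hat\gamma\| .
\]
\end{lem}

Repeating the inequality gives convergence and consistency. Letting $\rho$ tend to zero gives efficiency.

\begin{thm}[DB's Theorem 1, Uniformly in $k$]\label{t:main}
Under Assumptions \ref{a:basic} and \ref{a:reg}:
\begin{enumerate}
\item (Consistency) $\sup_{k\ge1}\|\hat\gamma_k-\gamma^*\|\to0$ almost surely.
\item (Efficiency) $\sup_{k\ge1}\|\hat\gamma_k-\hat\gamma\|=o_p(N^{-1/2})$, and $\sqrt N(\hat\theta_k-\theta^*)\overset{d}{\to}\mathrm N(0,\Omega^{-1})$ for every $k\ge1$.
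\item (Large Sample Convergence) There is a nonrandom neighborhood $\mathcal B^*$ of $\gamma^*$ such that, almost surely, for all large $N$, $\lim_{k\to\infty}\hat\gamma_k=\hat\gamma$ from every starting value $\hat\gamma_0\in\mathcal B^*$.
\end{enumerate}
\end{thm}

In Results 1 and 2, the number of iterations may therefore depend on $N$ and on the data. In Result 3, the starting value need not be consistent.\footnote{DB convey the qualifier ``for all large $N$'' in the name of Result 3 and the accompanying text. It is necessary. Let $w_i\sim\mathrm N((\theta,Y),I_2)$, $\Theta=\mathcal Y=[-2,2]$, $G=Y(1-Y)$, and $\hat\gamma_0=\gamma^*=0$. Then $\hat Y_k=0$ for all $k$, while $\hat Y=1$ with positive probability at every $N$.}

\subsection{The Rate of Convergence to the MLE}

DB's Theorem 2 describes the iteration near the MLE in more detail. It is not needed for Theorem \ref{t:main}, but its large-sample content follows from the same comparison once we allow ourselves to differentiate. Let $g_N=\|\nabla Q_N(\hat\gamma)\|$.

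\begin{thm}[Local Behavior at the MLE]\label{t:rate}
Let Assumptions \ref{a:basic} and \ref{a:reg} hold, and fix $\eta\in(0,1)$. There are constants $K,r>0$ such that, almost surely, for all large $N$:
\begin{enumerate}
\item The only update of $\hat\gamma$ is $\hat\gamma$.
\item If $\|\gamma-\gamma^*\|\le r$, then $\|\gamma^+-\hat\gamma\|\le K\big(g_N\|\gamma-\hat\gamma\|+\|\gamma-\hat\gamma\|^2\big)$.
\item On some ball around $\hat\gamma$, the update is unique and is a contraction with Lipschitz constant below $\eta$.
\end{enumerate}
If $\nabla q_i(\gamma^*)$ has finite variance, then $g_N=O_p(N^{-1/2})$.
\end{thm}

\subsection{Verifying the Conditions in Dynamic Games}\label{sec:verify}

Observations from the game in Section \ref{sec:game} take finitely many values. In the cases below, Assumption \ref{a:reg} then asks for nothing beyond invertibility of $\Omega$, which the statement of Theorem \ref{t:main} already presupposes. Say that $\gamma$ \emph{fits} if $\Pr(\cdot\mid\gamma)=\Pr(\cdot\mid\gamma^*)$.

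\begin{prop}\label{p:verify}
Suppose Assumption \ref{a:basic} holds, the distributions $\Pr(\cdot\mid\gamma)$ share a finite support, and $\Omega$ is invertible. Then Assumptions \ref{a:reg}(a) and \ref{a:reg}(b) hold. Assumption \ref{a:reg}(c) holds in each of these cases:
\begin{enumerate}
\item[(i)] $G$ is affine in $\theta$ and $Q^*$ is concave.
\item[(ii)] Every $(\theta,Y)$ that fits has $Y=Y^*$.
\item[(iii)] $G=v-\Phi$ as in \eqref{eq:phi}, the shock densities are everywhere positive, and every $(\theta,v)$ that fits has the true choice and transition probabilities.
\end{enumerate}
\end{prop}

Case (i) covers the implementation DB recommend, with linear utility and log-concave choice probabilities. Cases (ii) and (iii) allow nonlinear utility. They cover the formulations in choice probabilities and in values, respectively, when every state is observed with positive probability and the transitions are known or enter the likelihood. In the abstract model, however, Assumption \ref{a:reg}(c) cannot be removed.

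\begin{example}[A Spurious Maximizer]
Let $\Theta=[-1,2]$, $\mathcal Y=[-11,11]$, $\gamma^*=(0,0)$, and
\[
G(\theta,Y)=(1+\theta^2)(Y-\theta),\qquad w_i\sim\mathrm N\big((1+\theta-Y)(\theta,\theta^2),\,I_2\big).
\]
In equilibrium the mean is $(\theta,\theta^2)$, so Assumptions \ref{a:basic}, \ref{a:reg}(a), and \ref{a:reg}(b) hold, with $G$ smooth and $\Omega=1$. Start at $\hat\gamma_0=\gamma^*$. Since $\Upsilon(\theta,\gamma^*)=\theta+\theta^3$, the estimate $\hat\theta_1$ minimizes the distance from the sample mean $\bar w$ to the curve $(1-\theta^3)(\theta,\theta^2)$.

This curve meets the origin exactly at $\theta=0$ and $\theta=1$, with tangents $(1,0)$ and $(-3,-3)$. After scaling by $\sqrt N$, the distances from $\bar w$ to the arcs $\theta\le1/2$ and $\theta\ge1/2$ converge jointly in distribution to the distances from a standard normal vector to the two tangent lines. By symmetry, each line is the closer one with probability $1/2$. Thus $\Pr(\hat\theta_1>1/2)\to1/2$, and $\hat\theta_1$ is inconsistent.
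\end{example}

\section{Conclusion}\label{sec:end}

Consistency, efficiency, and convergence of $k$-EPL all follow from one bound on the distance between an update and the MLE. That bound compares the curvature of the likelihood along the equilibrium set with the much smaller effect of the Newton error. Like DB's theorem, it is local in the starting value and assumes correct specification. Under misspecification the population gradient need not vanish at the constrained maximizer, and the argument no longer applies.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aguirregabiria, V. and P. Mira (2002). Swapping the nested fixed point algorithm: A class of estimators for discrete Markov decision models. \emph{Econometrica} 70, 1519--1543.
\item Aguirregabiria, V. and P. Mira (2007). Sequential estimation of dynamic discrete games. \emph{Econometrica} 75, 1--53.
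\item Bonnans, J. F. and A. Shapiro (2000). \emph{Perturbation Analysis of Optimization Problems}. Springer.
\item Dearing, A. and J. R. Blevins (2025). Efficient and convergent sequential pseudo-likelihood estimation of dynamic discrete games. \emph{Review of Economic Studies} 92. Numbering follows arXiv:1912.10488, version of April 2024.
\item Fukasawa, T. (2026). Sequential algorithm for structural estimations with equilibrium constraints. arXiv:2606.04356.
\item Hotz, V. J. and R. A. Miller (1993). Conditional choice probabilities and the estimation of dynamic models. \emph{Review of Economic Studies} 60, 497--529.
\item Kasahara, H. and K. Shimotsu (2008). Pseudo-likelihood estimation and bootstrap inference for structural discrete Markov decision models. \emph{Journal of Econometrics} 146, 92--106.
\item Kasahara, H. and K. Shimotsu (2012). Sequential estimation of structural models with a fixed point constraint. \emph{Econometrica} 80, 2303--2319.
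\item Ortega, J. M. and W. C. Rheinboldt (1970). \emph{Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press.
\item Pesendorfer, M. and P. Schmidt-Dengler (2010). Sequential estimation of dynamic discrete games: A comment. \emph{Econometrica} 78, 833--842.
\item Robinson, P. M. (1988). The stochastic difference between econometric statistics. \emph{Econometrica} 56, 531--548.
\item Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Annals of Mathematical Statistics} 20, 595--601.
\end{list}

\appendix
\section{Proofs}

We work on the probability-one event in Assumption \ref{a:reg}(a). Constants and radii are nonrandom unless stated otherwise. The threshold in ``for large $N$'' may depend on the sample path, but not on $\theta$ or $\gamma$.

\subsection{Proof of Lemma \ref{l:newton}}\label{app:newton}

Let $\gamma=(\vartheta,Y)$ and $h=Y-Y(\theta)$. Since $G(\gamma_\theta)=0$, we have $G(\theta,Y)=Ah$, where $A=\int_0^1\nabla_YG(\theta,Y(\theta)+th)\,dt$. Therefore
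\[
\Upsilon(\theta,\gamma)-Y(\theta)=\nabla_YG(\gamma)^{-1}\,[\nabla_YG(\gamma)-A]\,h .
\]
Near $\gamma^*$, the matrix $\nabla_YG$ is Lipschitz and has a bounded inverse. Each point $(\theta,Y(\theta)+th)$ is within $\|\gamma-\gamma_\theta\|$ of $\gamma$, and $\|h\|\le\|\gamma-\gamma_\theta\|$. The bound follows. \qed

\subsection{Proof of Lemma \ref{l:step}}\label{app:step}

\paragraph{Step 1 (The maximizers are near the truth).}
Because $Q_N(\hat\gamma)\ge Q_N(\gamma^*)$, every limit point of $\hat\gamma$ maximizes $Q^*$ on the compact set $\{G=0\}$. Hence $\hat\gamma\to\gamma^*$.

Since $\Upsilon(\theta^*,\gamma^*)=Y^*$ is interior, $\theta$ is admissible for $\gamma$ whenever $(\theta,\gamma)$ is near $(\theta^*,\gamma^*)$. For $\gamma$ near $\gamma^*$ the admissible set is thus nonempty and compact, so updates exist. Given $\delta>0$, there is an $r>0$ such that
\[
\tilde Q^*(\theta,\gamma)\le\tilde Q^*(\theta^*,\gamma)-r\quad\text{if }\|\gamma-\gamma^*\|\le r,\ \|\theta-\theta^*\|\ge\delta,\text{ and $\theta$ is admissible.}
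\]
Otherwise, a limit point of violations as $r\to0$ would contradict Assumption \ref{a:reg}(c). As soon as $\sup|Q_N-Q^*|<r/2$, it follows that
\begin{equation}\label{eq:local}
\|\gamma-\gamma^*\|\le r\quad\Longrightarrow\quad\|\theta^+-\theta^*\|<\delta .
\end{equation}

\paragraph{Step 2 (Two bounds on likelihood values).}
For large $N$, we have $\hat\gamma=\gamma_{\hat\theta}$ and $\nabla L_N(\hat\theta)=0$. By Assumptions \ref{a:reg}(a) and \ref{a:reg}(b), we also have $\nabla^2L_N\preceq-\Omega/2$ on a fixed ball around $\theta^*$, on which $\theta\mapsto\gamma_\theta$ is Lipschitz. Taylor's theorem gives a constant $c>0$ such that, on this ball,
\begin{equation}\label{eq:growth}
L_N(\hat\theta)-L_N(\theta)\ge c\,\|\gamma_\theta-\hat\gamma\|^2 .
\end{equation}
In particular, the MLE is unique for large $N$.

By Jensen's inequality, $\gamma^*$ maximizes $Q^*$ over all of $\Theta\times\mathcal Y$, so $\nabla Q^*(\gamma^*)=0$. For any $\varepsilon>0$ and large $N$, we therefore have $\|\nabla Q_N\|\le\varepsilon/C$ on a fixed ball around $\gamma^*$. This ball contains both $\gamma_\theta$ and $(\theta,\Upsilon(\theta,\gamma))$ when $(\theta,\gamma)$ is near $(\theta^*,\gamma^*)$. Lemma \ref{l:newton} then gives
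\begin{equation}\label{eq:close}
|\tilde Q_N(\theta,\gamma)-L_N(\theta)|\le\varepsilon\,\|\gamma-\gamma_\theta\|^2 .
\end{equation}

\paragraph{Step 3 (The comparison).}
Set $\varepsilon=c\rho^2/15$. Choose $\delta$ so that admissibility, Lemma \ref{l:newton}, \eqref{eq:growth}, and \eqref{eq:close} all hold for large $N$ when $\theta$ and $\gamma$ are within $\delta$ of $\theta^*$ and $\gamma^*$. Choose $r\le\min\{\delta,\rho/(16C)\}$ for which \eqref{eq:local} holds, and let $N$ also be so large that $\|\hat\gamma-\gamma^*\|\le r$.

For $\|\gamma-\gamma^*\|\le r$, put $e=\|\gamma-\hat\gamma\|$ and $d=\|\gamma_{\theta^+}-\hat\gamma\|$. By the definition of an update, $\tilde Q_N(\hat\theta,\gamma)\le\tilde Q_N(\theta^+,\gamma)$. Apply \eqref{eq:growth} at $\theta^+$, and then \eqref{eq:close} at $\hat\theta$ and at $\theta^+$:
\[
c\,d^2\le L_N(\hat\theta)-L_N(\theta^+)\le\varepsilon e^2+\varepsilon(d+e)^2\le3\varepsilon(d^2+e^2).
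\]
Thus $5d^2\le\rho^2(d^2+e^2)$, which gives $d\le\rho e/2$. By Lemma \ref{l:newton} and $e\le2r\le\rho/(8C)$,
\begin{equation}\label{eq:finish}
\|\gamma^+-\hat\gamma\|\le d+C(d+e)^2\le d+4Ce^2\le\rho e .
\end{equation}
This proves the lemma. \qed

\subsection{Proof of Theorem \ref{t:main}}\label{app:main}

Fix $\rho\in(0,1)$ and take $r$ from Lemma \ref{l:step}. Let $\mathcal B_\rho$ be the ball of radius $r/3$ around $\gamma^*$. For large $N$ it contains $\hat\gamma$. Then any $\hat\gamma_0\in\mathcal B_\rho$ is within $2r/3$ of $\hat\gamma$, and any point within $2r/3$ of $\hat\gamma$ is within $r$ of $\gamma^*$. So the lemma applies at every iteration, and
\begin{equation}\label{eq:geo}
\|\hat\gamma_k-\hat\gamma\|\le\rho^k\|\hat\gamma_0-\hat\gamma\|\qquad\text{for all }k\ge1\text{ and all }\hat\gamma_0\in\mathcal B_\rho .
\end{equation}

\paragraph{Result 1 (Consistency).}
Almost surely, $\hat\gamma_0$ and $\hat\gamma$ both tend to $\gamma^*$. Hence \eqref{eq:geo} applies for large $N$, and its right side tends to zero uniformly in $k$.

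\paragraph{Result 2 (Efficiency).}
The MLE has its usual limit. Indeed, for large $N$,
\[
0=\nabla L_N(\hat\theta)=N^{-1}\textstyle\sum_is_i+H_N(\hat\theta-\theta^*),
\]
where $H_N$, the average of $\nabla^2L_N$ over the segment from $\theta^*$ to $\hat\theta$, tends to $-\Omega$. The central limit theorem gives $\sqrt N(\hat\theta-\theta^*)\overset{d}{\to}\mathrm N(0,\Omega^{-1})$. Since $\hat\gamma=\gamma_{\hat\theta}$, it also follows that $\|\hat\gamma_0-\hat\gamma\|=O_p(N^{-1/2})$.

Almost surely, for every $\rho$, $\hat\gamma_0$ eventually lies in $\mathcal B_\rho$. So \eqref{eq:geo} gives
\[
\sup_{k\ge1}\|\hat\gamma_k-\hat\gamma\|=o(1)\,\|\hat\gamma_0-\hat\gamma\|=o_p(N^{-1/2}),
\]
and $\hat\theta_k$ has the same limiting distribution as $\hat\theta$.

\paragraph{Result 3 (Large Sample Convergence).}
Take $\mathcal B^*=\mathcal B_{1/2}$ and let $k\to\infty$ in \eqref{eq:geo}. \qed

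\subsection{Proof of Theorem \ref{t:rate}}

Apply Lemma \ref{l:step} with $\rho=\eta/2$, and keep the notation of Step 3. Result 1 is the case $\gamma=\hat\gamma$.

\paragraph{Result 2.}
Let $R=\tilde Q_N(\cdot,\gamma)-L_N$. For $\theta$ on the segment from $\hat\theta$ to $\theta^+$, put $z=(\theta,\Upsilon(\theta,\gamma))$. Since $d\le e$, both $z$ and $\gamma_\theta$ are within $O(e)$ of $\hat\gamma$, and $z-\gamma_\theta=O(e^2)$ by Lemma \ref{l:newton}. Also,
\[
D\equiv\nabla_\theta\Upsilon(\theta,\gamma)-\nabla Y(\theta)=\nabla_YG(\gamma_\theta)^{-1}\nabla_\theta G(\gamma_\theta)-\nabla_YG(\gamma)^{-1}\nabla_\theta G(\theta,Y)=O(e).
\]
For large $N$, the Hessian of $Q_N$ is bounded near $\gamma^*$ by a fixed constant, so
\[
\nabla R(\theta)=\nabla_YQ_N(z)\,D+[\nabla Q_N(z)-\nabla Q_N(\gamma_\theta)]\,\nabla_\theta\gamma_\theta=O(g_Ne+e^2).
\]
The comparison now reads
\[
c\,d^2\le L_N(\hat\theta)-L_N(\theta^+)\le R(\theta^+)-R(\hat\theta)\le d\cdot O(g_Ne+e^2).
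\]
Substituting the resulting bound on $d$ into \eqref{eq:finish} proves Result 2.

For the last sentence of the theorem, note that $g_N\le\|\nabla Q_N(\gamma^*)\|+O(\|\hat\gamma-\gamma^*\|)$. Here $\nabla Q_N(\gamma^*)$ is an i.i.d.\ average with limit zero, so it is $O_p(N^{-1/2})$ when its terms have finite variance.

\paragraph{Result 3.}
Fix a large $N$. At $\gamma=\hat\gamma$, inequalities \eqref{eq:growth} and \eqref{eq:close} give, for $\theta$ near $\hat\theta$,
\begin{equation}\label{eq:strict}
\tilde Q_N(\hat\theta,\hat\gamma)-\tilde Q_N(\theta,\hat\gamma)\ge(c-\varepsilon)\|\theta-\hat\theta\|^2 .
\end{equation}
So $\hat\theta$ is a critical point of $\tilde Q_N(\cdot,\hat\gamma)$ with a negative definite Hessian. The function $\nabla_\theta\tilde Q_N$ is $C^1$ in $(\theta,\gamma)$, so its zeros near $(\hat\theta,\hat\gamma)$ form the graph of a $C^1$ function of $\gamma$. By Lemma \ref{l:step}, $(\theta^+,\gamma)$ lies on this graph whenever $\gamma$ is close enough to $\hat\gamma$. The update is therefore unique and $C^1$ near $\hat\gamma$, and the same lemma bounds the norm of its Jacobian at $\hat\gamma$ by $\eta/2$. On a small ball around $\hat\gamma$, whose radius may depend on the sample, it is a self-map with Lipschitz constant below $\eta$. \qed

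\subsection{Proof of Proposition \ref{p:verify}}

The function $Q_N$ is a linear combination of the finitely many $C^2$ functions $\ln\Pr(w\mid\cdot)$. Its weights are the sample frequencies, which converge almost surely. This gives Assumption \ref{a:reg}(a). Differentiating $\sum_w\Pr(w\mid\gamma_\theta)=1$ once and twice at $\theta^*$ gives Assumption \ref{a:reg}(b).

In case (i), $\Upsilon(\cdot,\gamma^*)$ is affine, so $\tilde Q^*(\cdot,\gamma^*)$ is concave on a convex admissible set. The derivations of \eqref{eq:growth}, \eqref{eq:close}, and \eqref{eq:strict} do not use Assumption \ref{a:reg}(c), and they apply with $(Q^*,\gamma^*)$ in place of $(Q_N,\hat\gamma)$. Hence $\theta^*$ is a strict local maximizer, and by concavity it is the only global one.

In the other cases, let $\theta$ maximize $\tilde Q^*(\cdot,\gamma^*)$, and write $\Upsilon(\theta,\gamma^*)=Y^*+b$. By the definition of $\Upsilon$,
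\begin{equation}\label{eq:lin}
G(\theta,Y^*)+\nabla_YG(\gamma^*)\,b=0 .
\end{equation}
Since $Q^*(\theta,Y^*+b)\ge Q^*(\gamma^*)$, the equality case of Jensen's inequality shows that $(\theta,Y^*+b)$ fits. It suffices to prove $G(\theta,Y^*+b)=0$, because Assumption \ref{a:basic}(c) then forces $\theta=\theta^*$. In case (ii) we have $b=0$, and this is \eqref{eq:lin}.

In case (iii), $v^*+b$ and $v^*$ yield the same choice probabilities, so $b^j(x,a^j)$ does not depend on $a^j$. Otherwise, the set of actions with the largest $b^j(x,\cdot)$ would be chosen with strictly greater probability under $v^*+b$. (This is the uniqueness part of the inversion of Hotz and Miller, 1993.) Adding $tb$ to $v^*$ thus leaves each $\Lambda^j$ unchanged and adds $tb^j(x)$ to $S^j(x;\cdot)$.

By \eqref{eq:phi}, the map $t\mapsto G(\theta,v^*+tb)$ is therefore affine, and its slope depends on $\theta$ only through $f$. The transition probabilities at $\theta$ and $\theta^*$ agree, so the slope is $\nabla_vG(\gamma^*)\,b$. Hence $G(\theta,v^*+b)$ equals the left side of \eqref{eq:lin}, which is zero. \qed

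\end{document}
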